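# Separating Coding from Power Control over a Fading Channel with CSIT and CSIR under a Short Term Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an average power constraint, the water filling capacity of a fading channel is achieved by a fixed codebook followed by a power controller that sees only the fading. We ask what this architecture achieves when the power constraint must hold for every message and every fading sequence. The channel is a real Gaussian channel with i.i.d. block fading and finitely many (at least two) positive gains, known at both ends. The controller sets one power level per block, and the error probability must vanish.

We show that the architecture falls strictly short of the water filling capacity at every power, and we find the leading term of the loss at low power. Above a finite power threshold, its capacity is exactly the capacity without transmitter state information. For fast fading, this happens once every state has a signal to noise ratio of at least 9 (9.6 dB). For a fixed fading law and $n_c$ channel uses per block, the threshold is asymptotic to $K\sqrt{n_c}$ with an explicit $K$. A single letter formula gives the recoverable fraction of the water filling gain, up to an error that vanishes as the signal to noise ratio of the weakest state grows.

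## I. Introduction

With channel state information at the transmitter (CSIT) and the receiver (CSIR), the capacity of a fading channel is attained by water filling over time. Goldsmith and Varaiya [1] proved this by multiplexing one codebook per state. Caire and Shamai [2] showed that a single codebook suffices, if it is followed by an amplifier whose gain depends on the fading. The encoder then ignores the channel, and the power controller ignores the message. We call such a scheme *separated*.

Deekshith and Sharma [3] use this design to obtain finite blocklength rates under two constraints. Under the long term constraint, which averages over the fading, their scheme is separated. Under the short term (**ST**) constraint, which must hold for every message and every fading sequence, it is not. There the controller tracks the energy spent on the actual codeword, and halts before the budget is exceeded. Halting is rare, so it looks like a technical device. We ask whether it can be removed: *what is the capacity of separated schemes under the **ST** constraint?*

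The closest earlier work is as follows. The bounds of [3] are refined and extended in [4], which also points out the practical appeal of separation. Kramer [5] studies adaptive codewords, including the optimality of scaled conventional codebooks, under average constraints. Yang et al. [6] find the second order effect of power control under a long term constraint, for unfaded and quasi static channels. Lozano, Tulino and Verdú [7] optimize the power allocation for a prescribed constellation. We know of no converse that distinguishes separated schemes from general ones under **ST**. The best upper bound previously available for them is thus the water filling capacity.

We show that separation costs capacity, and that at high signal to noise ratio (SNR) it costs the entire benefit of CSIT. A good code has so many energy patterns that some codeword is strong exactly where the controller amplifies. The controller must budget for that codeword. The designer can avoid this by making the block energies nearly constant, but that also loses rate. Our bounds locate the point at which power control stops being worth this price.

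The converse builds a fictitious fading sequence from one noisy observation of the codeword, and uses a second observation to measure the resulting energy. Several ingredients are borrowed. That good codes have nearly Gaussian outputs is studied in [8]. Sequential couplings go back to Marton [9] and Talagrand [10], and transport inequalities are used for coding converses in, for instance, [11]. Our Lemma 2 is a noisy relative of the transport form of the Blaschke–Santaló inequality [12]. Appendix B uses a one dimensional case of the variational principle for moment measures [13]. Splitting an observation in two is related to the incremental channel of [14].

Section II gives the model. Sections III and IV state the lower and upper bounds, Section V has examples, and Section VI concludes. All proofs are in the appendices.

## II. Model and Notation

A codeword spans $B$ blocks of $n_c$ real channel uses each. Put $n=Bn_c$ and $k=n_c/2$. The gains $\mathbf H=(H_1,\dots,H_B)$ are i.i.d. copies of $H$, which takes values in $\mathcal H=\{\eta_1>\dots>\eta_N>0\}$ with probabilities $q_i>0$. We assume $N\ge2$ throughout. For power $\bar P>0$ and noise variance $\sigma_N^2$, the SNR of state $h$ is $\gamma(h)=\bar Ph^2/\sigma_N^2$, and $\gamma_{\min}=\gamma(\eta_N)$. For $x\in\mathbb R^{n_c}$, let $\mathcal E(x)=\|x\|^2/n_c$.

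A *separated code* consists of codewords $(x_1(m),\dots,x_B(m))$ for $m\in[1:M]$, a controller $p_b:\mathcal H^B\to[0,\infty)$ for $b\in[1:B]$, and a decoder that observes $\mathbf H$ and the output. In block $b$ the transmitter sends $\sqrt{\bar Pp_b(\mathbf H)}\,x_b(m)$. After normalizing the noise, the output is
$$Y_b=\sqrt{\gamma(H_b)p_b(\mathbf H)}\;x_b(m)+Z_b ,$$
where the $Z_b$ are independent standard Gaussian vectors. The constraint is
$$\mathbf{ST}:\qquad \sum_{b=1}^Bp_b(\mathbf h)\,\mathcal E(x_b(m))\le B\qquad\text{for all } m \text{ and all } \mathbf h\in\mathcal H^B. \tag{1}$$

Let $C_{\rm sep}$ be the supremum of the rates of separated codes with vanishing average error probability, as $B\to\infty$ with $n_c$ fixed. The controller is *causal* if $p_b$ depends only on $h_1,\dots,h_b$. Our lower bounds use causal controllers and our upper bounds allow arbitrary ones, so every result holds under either convention. We have $C_0\le C_{\rm sep}\le C_{\rm WF}$, where
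$$C_0=\tfrac12\mathbb E\log(1+\gamma),\qquad C_{\rm WF}=\max_{p\ge0,\ \mathbb Ep\le1}\tfrac12\mathbb E\log(1+\gamma p).$$
Functions on $\mathcal H$ written without an argument are evaluated at $H$. Logarithms are natural, $\mathsf h$ is differential entropy, and $G$ is a standard Gaussian vector in $\mathbb R^{n_c}$. The standard normal density and cdf are $\phi$ and $\Phi$.

For a random variable $R\ge0$ and $p:\mathcal H\to[0,\infty)$, let $T(R,p)$ be the maximum of $\mathbb E[R\,p(H)]$ over all couplings of $R$ and $H$. It is attained when $R$ and $p(H)$ are *comonotone*, that is, nondecreasing functions of one uniform variable. For $w:\mathcal H\to\mathbb R$ with $\mathbb Ew=1$, define
$$J(w)=\sup\big\{k\,\mathbb E[w\log p]+\mathsf h(X)-\mathsf h(G)\ :\ T(\mathcal E(X),p)\le1\big\}. \tag{2}$$
The supremum is over $p>0$ and over $X\in\mathbb R^{n_c}$ with finite entropy and second moment. The function $J$ is convex, and the choice $X=G$, $p=1$ shows that $J\ge0$. We use the weights
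$$w_t=1+\frac{\ell-\bar\ell}{t}\quad(t>0),\qquad\text{where }\ \ell=\frac{\gamma}{1+\gamma},\quad \bar\ell=\mathbb E\ell .$$

Finally, let $\Gamma=\mathcal E(G)$, a gamma variable with shape $k$ and mean one. Put $\Lambda(u)=\mathbb E[(\Gamma-1)\mathbf 1_{\{\Gamma>z\}}]$, where $\mathbb P(\Gamma>z)=u$. This function is concave, positive on $(0,1)$ and zero at both ends. With $u_j=q_1+\dots+q_j$, define
$$\chi=\max_{1\le j<N}\frac{\operatorname{Cov}(\ell,\mathbf 1_{\{H\ge\eta_j\}})}{\Lambda(u_j)}>0. \tag{3}$$
This index compares the spread of the marginal value of power, $\ell$, with the spread of the block energy of a Gaussian codeword.

## III. Capacity of Separated Codes: Lower Bounds

The first result shows that it suffices to budget for the worst alignment of codeword and fading.

**Theorem 1.** *Let $X\in\mathbb R^{n_c}$ have finite second moment, and let $T(\mathcal E(X),p)\le1$. Then, with $X,H,G$ independent,*
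$$n_cC_{\rm sep}\ge I\big(X;\sqrt{\gamma p}\,X+G\,\big|\,H\big). \tag{4}$$
*In particular,*
$$C_{\rm sep}\ge C_0+\bar\ell\,J(w_{\bar\ell})/n_c. \tag{5}$$

*Proof.* In Appendix A.

The next result says exactly when the gain in (5) is positive.

**Theorem 2.** *If $\chi\le t$, then $w_t\ge0$ and $J(w_t)=0$. If $\chi>t$, then $J(w_t)>0$. Hence $C_{\rm sep}>C_0$ whenever $\chi>\bar\ell$.*

*Proof.* In Appendix B.

## IV. Capacity of Separated Codes: Upper Bounds

The main upper bound has the same form as (5). Put $\delta=(1+\gamma_{\min})^{-1/2}$.

**Theorem 3.** *Suppose that either*

1. *$\gamma_{\min}\ge9$ and $t=1/8$, or*
2. *$\gamma_{\min}\ge35$ and $t=(1-4\delta)(1-\delta)^2$.*

*Then every separated code with average error probability $\epsilon$ satisfies*
$$(1-\epsilon)\log M\le nC_0+BJ(w_t)+\log2 .$$
*Hence $C_{\rm sep}\le C_0+J(w_t)/n_c$, and $C_{\rm sep}=C_0$ if in addition $\chi\le t$.*

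**Corollary 1.**

*(a) If $n_c\in\{1,2\}$ and $\gamma_{\min}\ge9$, then $C_{\rm sep}=C_0$.*

*(b) Fix the fading law and $\sigma_N$, and let $P^*(n_c)=\sup\{\bar P:C_{\rm sep}>C_0\}$. Then $0<P^*(n_c)<\infty$, and*
$$\lim_{n_c\to\infty}\frac{P^*(n_c)}{\sqrt{n_c}}=K\triangleq\frac{\sigma_N^2}{\sqrt2}\max_{1\le j<N}\frac{\operatorname{Cov}(-H^{-2},\mathbf 1_{\{H\ge\eta_j\}})}{\phi(\Phi^{-1}(u_j))}.$$

*(c) For every $n_c$, $\bar P$ and fading law,*
$$0\le C_{\rm sep}-C_0-\bar\ell J(w_{\bar\ell})/n_c\le100\,\delta\,(C_{\rm WF}-C_0).$$

*Proof.* The theorem and the corollary are proved in Appendix D, using the lemmas of Appendix C.

Some loss remains at every power.

**Theorem 4.** *For every $n_c$, $\bar P$ and fading law as in Section II, $C_{\rm sep}<C_{\rm WF}$.*

*Proof.* In Appendix E.

At low power, the loss is asymptotically that of giving up all variation of the block energy.

**Theorem 5.** *Fix $n_c$ and the fading law, and let $s=\gamma(\eta_1)/q_1$. As $\bar P\to0$,*
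$$C_{\rm WF}-C_{\rm sep}=(1+o(1))\,\frac{q_1s^4}{4(n_c+2)} .$$
*This is attained by (4) with water filling and $X$ uniform on the sphere $\mathcal E(x)=1$. For $n_c=1$, this input is binary antipodal.*

*Proof.* In Appendix F.

## V. Numerical Examples

Let $\sigma_N^2=1$, and let $H^2$ equal $4$ or $1$ with equal probability. Rates are in nats per channel use.

Take $n_c=1$. At $\bar P=1/8$ we have $C_0\approx0.131$ and $C_{\rm WF}\approx0.173$. Binary inputs in (4) give $C_{\rm sep}\ge0.168$, so a separated code keeps most of the gain. For every $\bar P\ge9$ it keeps none, by Corollary 1(a). The gain lost there is small in absolute terms: $C_{\rm WF}-C_0\approx3.8\times10^{-4}$ at $\bar P=9$.

For long blocks, $K=3\sqrt\pi/16\approx0.332$. Take $n_c=10^6$, for which $\Lambda(1/2)\approx5.642\times10^{-4}$. At $\bar P=330$ we have $\chi\approx1.003>\bar\ell$. For $\bar P\ge460$ we have $\chi<0.73<t$ in case 2 of Theorem 3. Thus $330\le P^*\le460$, against the asymptotic value $332$.

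## VI. Conclusion

Under the **ST** constraint, a power controller acting on a fixed codebook must know something about the codeword in order to reach the water filling capacity. The halting rule of [3] supplies enough information. Without such information there is a loss at every power, and above a threshold CSIT gives no gain at all. We have not determined $C_{\rm sep}$ at intermediate SNR, and we have not proved a strong converse.

## Appendix A
### Lower bound: proof of Theorem 1

Put $R=\mathcal E(X)$. By scaling $p$ and using continuity of mutual information in the SNR, we may assume that $T(R,p)+2\tau\le1$ for some $\tau>0$.

Write $p=\sum_jd_j\mathbf 1_{A_j}$, where $d_j>0$ and the $A_j$ are upper level sets of $p$. Choose $z_j\ge0$ with $\mathbb P(R>z_j)\le\mathbb P(H\in A_j)\le\mathbb P(R\ge z_j)$. Define the nonnegative functions
$$f(v)=\sum_jd_j(v-z_j)^+,\qquad c(h)=\sum_jd_jz_j\mathbf 1_{A_j}(h).$$
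Then $v\,p(h)\le f(v)+c(h)$ for all $v\ge0$ and $h$, with equality almost surely under the comonotone coupling. Hence $\mathbb Ef(R)+\mathbb Ec=T(R,p)$.

Apply the coding theorem for memoryless channels with an input cost [15, Ch. 7] to $x\mapsto(\sqrt{\gamma p}\,x+G,H)$. At any rate per block below the right side of (4), it gives codes with vanishing error in which every codeword satisfies $\sum_bf(\mathcal E(x_b))\le B(\mathbb Ef(R)+\tau)$. Use the causal controller
$$p_b(\mathbf h)=p(h_b)\,\mathbf 1\Big\{\sum_{l\le b}c(h_l)\le B(\mathbb Ec+\tau)\Big\}.$$
Then (1) holds for all $m$ and $\mathbf h$. By the law of large numbers, the controller switches off with vanishing probability. This proves (4).

For (5), we use Lieb's form of the entropy power inequality [16]. For independent $A,A'$ and $a\in[0,1]$,
$$\mathsf h(\sqrt a\,A+\sqrt{1-a}\,A')\ge a\,\mathsf h(A)+(1-a)\,\mathsf h(A'). \tag{6}$$
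In each state, the mutual information in (4) is therefore
$$k\log(1+\gamma)+\mathsf h\big(\sqrt{\ell p}\,X+\sqrt{1-\ell}\,G\big)-\mathsf h(G)\ \ge\ k\log(1+\gamma)+\ell\big(k\log p+\mathsf h(X)-\mathsf h(G)\big).$$
Average over $H$, note that $w_{\bar\ell}=\ell/\bar\ell$, and take the supremum in (2). ∎

## Appendix B
### The zero set of $J$: proof of Theorem 2

Write $w=w_t$. Suppose first that $\chi>t$. Some set $A=\{H\ge\eta_j\}$ then has $\mathbb E[w\mathbf 1_A]>a\triangleq u_j+\Lambda(u_j)$. Take $X=G$ and $p=(1+\theta\mathbf 1_A)/(1+\theta a)$, so that $T(\Gamma,p)=1$. The objective in (2) is $k\,\mathbb E[w\mathbf 1_A]\log(1+\theta)-k\log(1+\theta a)$, which is positive for small $\theta>0$.

Now let $\chi\le t$. Since $w$ is increasing, $\mathbb E[(w-1)\mathbf 1_A]$ is bounded, for any $A\subset\mathcal H$, by the linear interpolation at $\mathbb P(A)$ of its values on the upper sets. As $\Lambda$ is concave, (3) gives
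$$\mathbb E[(w-1)\mathbf 1_A]\le\Lambda(\mathbb P(A))\qquad\text{for all }A\subset\mathcal H. \tag{7}$$
Taking $A=\mathcal H\setminus\{\eta_N\}$ and using $\Lambda(u)\le1-u$ shows that $w\ge0$.

Let $(X,p)$ be admissible in (2), and put $R=\mathcal E(X)$. Bounding $\mathsf h(X)$ by the cross entropy with the density proportional to $\mathcal E(x)^{-k/2}e^{-\mathcal E(x)}$ shows that $\log R$ is integrable. Couple $R$, $\Gamma$ and $p(H)$ comonotonically.

Applying (7) to the level sets of $\log p$ gives $\mathbb E[w\log p]\le\mathbb E[\Gamma\log p]$. Also, $1\ge\mathbb E[pR]\ge\mathbb E[\Gamma(1+\log(pR/\Gamma))]$. Hence
$$\mathbb E[w\log p]\le\mathbb E[\Gamma\log\Gamma]-\mathbb E[\Gamma\log R].$$
It remains to show that $\mathsf h(X)-k\,\mathbb E[\Gamma\log R]$ is maximized by $X=G$.

In polar coordinates,
$$\mathsf h(X)\le\mathsf h(\log R)+k\,\mathbb E\log R+\text{const},$$
with equality for rotation invariant $X$. Next, put $\psi(v)=k\Lambda(\mathbb P(\log R>v))$. By comonotonicity and Fubini's theorem, $\int\psi=k\,\mathbb E[(\Gamma-1)\log R]$. The inequality $\log z\le z-1$ gives
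$$\mathsf h(\log R)\le\int\psi-1-\mathbb E\log\psi(\log R)=k\,\mathbb E[(\Gamma-1)\log R]-1-\int_0^1\log(k\Lambda(u))\,du .$$
Equality holds for $R=\Gamma$. Indeed, the density $\pi$ of $\log\Gamma$ satisfies $\pi'(v)=k(1-e^v)\pi(v)$, and so it equals $\psi$ in that case. Adding the two entropy bounds proves the claim, and $J(w)=0$. ∎

## Appendix C
### Two lemmas for the upper bounds

Fix a separated code. Let $\mathbf X=(X_1,\dots,X_B)$ be a uniformly chosen codeword, and put $R_b=\mathcal E(X_b)$. By moving a constant factor between $x_b$ and $p_b$, we may assume that $\mathbb ER_b=1$. If a block is zero in all codewords, replace it by a fixed vector and set $p_b=0$. Then (1) and its average over the messages give
$$\sum_bp_b(\mathbf h)R_b\le B\quad\text{and}\quad\sum_bp_b(\mathbf h)\le B\qquad\text{for every }\mathbf h. \tag{8}$$

For $\mathbf s\in[0,\infty)^B$, let $\mathbf Y(\mathbf s)$ have blocks $(\sqrt{s_b}X_b+Z_b)/\sqrt{1+s_b}$. Let $D(\mathbf s)$ be the relative entropy of its law with respect to $\mathcal N(0,I_n)$. Then
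$$I(\mathbf X;\mathbf Y(\mathbf s))=k\sum_b\log(1+s_b)-D(\mathbf s).$$
We write $D(S)$ when every $s_b$ equals $S$. With $s_b(\mathbf H)=\gamma(H_b)p_b(\mathbf H)$, Fano's inequality gives
$$(1-\epsilon)\log M-\log2\le\mathsf I\triangleq k\sum_b\mathbb E\log(1+s_b(\mathbf H))-\mathbb ED(\mathbf s(\mathbf H)). \tag{9}$$

**Lemma 1.** *(a) For all $\mathbf s,\mathbf s'$,*
$$D(\mathbf s')\le D(\mathbf s)+k\sum_b\Big(\log\frac{1+s_b'}{1+s_b}\Big)^+ .$$

*(b) Let $\xi_1,\dots,\xi_B$ be i.i.d. Bernoulli$(q)$, and let $\frac S{1+S}=\frac{qs}{1+s}$. Then $D(S)\le\mathbb ED(s\xi_1,\dots,s\xi_B)$.*

*Proof.* (a) By data processing, both $D$ and the mutual information are nondecreasing in each $s_b$. Compare $\mathbf s$ and $\mathbf s'$ with their coordinatewise maximum.

(b) This is the comparison of noise with erasures found in [17], [18]. By (6), the map $A\mapsto\sqrt q\,A+\sqrt{1-q}\,G$ multiplies relative entropy with respect to the standard Gaussian by at most $q$. It turns a block of SNR $s$ into one of SNR $S$. Apply this to the conditional law of one block given the others. The chain rule gives
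$$D(\dots,S,\dots)\le qD(\dots,s,\dots)+(1-q)D(\dots,0,\dots).$$
Repeat for each block. ∎

The next lemma shows that a controller whose power follows the fading forces the output of the code away from the Gaussian law.

**Lemma 2.** *Let $S>0$ and $\beta\in(0,1)$, and let $w\ge0$ satisfy $\mathbb Ew=1$. Put $r=S/(S+2)$, $\kappa=1-r^2$ and $y_b=\beta(p_b(\mathbf H)-1)$. Then*
$$D(S)\ge k\sum_b\mathbb E\big[w(H_b)\log(1+y_b)+(1-w(H_b))\log(1+\kappa y_b)\big]-BJ(w).$$

*Proof. Step 1: two observations.* With independent standard Gaussian noises, let
$$\mathbf U=\sqrt r\,\mathbf X+\sqrt{1-r}\,\mathbf Z,\qquad\mathbf V=\sqrt r\,\mathbf X+\sqrt{1-r}\,\mathbf Z'.$$
Define
$$D_1=D(P_{\mathbf U}\|\mathcal N(0,I_n))=\tfrac n2\log(2\pi e)-\mathsf h(\mathbf U),$$
$$D_2=\mathbb ED(P_{\mathbf V|\mathbf U}\|\mathcal N(r\mathbf U,\kappa I_n))=\tfrac n2\log(2\pi e\kappa)-\mathsf h(\mathbf V|\mathbf U).$$
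The identities use $\mathbb E\|\mathbf U\|^2=n$ and $\mathbb E\|\mathbf V-r\mathbf U\|^2=n\kappa$. Since $\kappa/(1-r)^2=1+S$, we get $I(\mathbf X;\mathbf U,\mathbf V)=\frac n2\log(1+S)-D_1-D_2$. The sum $\mathbf U+\mathbf V$ is a sufficient statistic for $\mathbf X$ and has SNR $S$. Therefore
$$D(S)=D_1+D_2. \tag{10}$$

*Step 2: a fictitious fading sequence.* Let $F_b$ be the conditional cdf of $\mathcal E(U_b)$ given $U^{b-1}=(U_1,\dots,U_{b-1})$. It is continuous, so $\omega_b=F_b(\mathcal E(U_b))$ is uniform and independent of $U^{b-1}$. Split $[0,1]$ into intervals of lengths $q_1,\dots,q_N$, in an order that may depend on $U^{b-1}$. Let $H_b'$ be the state whose interval contains $\omega_b$.

Then $\mathbf H'$ is a function of $\mathbf U$ and has the same law as $\mathbf H$. Moreover, $(H'_{b+1},\dots,H'_B)$ is independent of $U^b$. Put
$$y_b'=\beta(p_b(\mathbf H')-1),\qquad a_b=\frac{1+y_b'}{1+\kappa y_b'},\qquad\bar a_b=\mathbb E[a_b\,|\,H_1',\dots,H_b'].$$
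As a function on $\mathcal H^b$, $\bar a_b$ does not depend on the chosen orders. At step $b$, order the intervals by increasing value of $\bar a_b(H_1',\dots,H'_{b-1},\cdot)$. Then $\bar a_b$ and $\mathcal E(U_b)$ are comonotone given $U^{b-1}$.

*Step 3: the first observation.* Rescaling $p$ in (2) and using $\log T\le T-1$ gives, for all $X$ and $p>0$,
$$k\,\mathbb E[w\log p]+\mathsf h(X)-\mathsf h(G)\le J(w)+k\big(T(\mathcal E(X),p)-1\big).$$
Apply this to $\bar a_b$ and the conditional law of $U_b$ given $U^{b-1}$, and average:
$$\mathsf h(G)-\mathsf h(U_b|U^{b-1})\ge k\,\mathbb E\big[w(H_b')\log\bar a_b-\bar a_b\mathcal E(U_b)+1\big]-J(w).$$
The independence in Step 2 gives $\mathbb E[\bar a_b\mathcal E(U_b)]=\mathbb E[a_b\mathcal E(U_b)]$. Since $w\ge0$, Jensen's inequality lets us replace $\log\bar a_b$ by $\log a_b$. Sum over $b$ and use $\mathbb E\,\mathcal E(U_b)=1$:
$$D_1\ge k\sum_b\mathbb E\big[w(H_b')\log a_b-(a_b-1)\mathcal E(U_b)\big]-BJ(w). \tag{11}$$

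*Step 4: the second observation.* Let $\zeta_b\ge-1$ be any bounded functions of $\mathbf U$. Given $\mathbf U$, apply the Donsker–Varadhan inequality $D(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$ with $f(\mathbf v)=-k\sum_b\zeta_b\mathcal E(v_b)$. Evaluating the Gaussian integral yields
$$D_2\ge k\sum_b\mathbb E\Big[\log(1+\kappa\zeta_b)+\frac{r^2\zeta_b}{1+\kappa\zeta_b}\mathcal E(U_b)-\zeta_b\mathcal E(V_b)\Big]. \tag{12}$$
Since $\mathbf Z'$ is independent of $(\mathbf X,\mathbf U)$,
$$\mathbb E[\zeta_b\mathcal E(V_b)]=\mathbb E[\zeta_b(rR_b+1-r)]. \tag{13}$$

Take $\zeta_b=y_b'$. The inequalities (8) hold for every fading sequence, so they hold for $\mathbf H'$ even though it depends on the codeword. With (13), they give $\sum_b\mathbb E[y'_b\mathcal E(V_b)]\le0$.

Finally, $r^2y_b'/(1+\kappa y_b')=a_b-1$. The terms in $\mathcal E(U_b)$ therefore cancel when (11) and (12) are added. The remaining terms depend only on the law of $\mathbf H'$, and (10) gives the lemma. ∎

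## Appendix D
### Upper bound at high SNR: proofs of Theorem 3 and Corollary 1

Let $g(z)=z-\log(1+z)$. Given $S$ and $\beta$, put $t=\beta r^2$, $w=w_t$ and $\hat w=\max(w,1)$. We claim that $\mathsf I\le nC_0+BJ(w)$, provided that in every state
$$w\ge0,\qquad\beta\hat w\le\ell,\qquad\hat w\,g(-\beta)+\log(1+S)\le g(-\ell). \tag{14}$$

By Lemma 1(a), $\mathsf I\le k\sum_b\mathbb E\log(1+\max(s_b(\mathbf H),S))-D(S)$. Apply Lemma 2, and note that $\beta(w+(1-w)\kappa)=\beta+\ell-\bar\ell$. With $z_b=p_b(\mathbf H)-1$, we obtain
$$\mathsf I-nC_0-BJ(w)\le k\sum_b\mathbb E\big[(\bar\ell-\beta)z_b+\Xi_{H_b}(z_b)\big],$$
where, with $\ell$ and $w$ evaluated at $h$,
$$\Xi_h(z)=\log\max\{1+\ell z,\ (1+S)(1-\ell)\}-\ell z+w\,g(\beta z)+(1-w)\,g(\kappa\beta z).$$
We have $\bar\ell\ge\beta$ by (14), and $\sum_bz_b\le0$ by (8). So it suffices to show that $\Xi_h(z)\le0$ for $z\ge-1$.

Since $0\le g(\kappa\beta z)\le g(\beta z)$, the last two terms of $\Xi_h$ sum to at most $\hat wg(\beta z)$. We check the two entries of the maximum.

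- For the first entry, convexity gives $\hat wg(\beta z)\le(\hat w\beta/\ell)\,g(\ell z)\le g(\ell z)$, as required.
- For the second, $\ell z-\hat wg(\beta z)$ is nondecreasing, because $g'<1$. By (14), its value at $z=-1$ is at least $\log((1+S)(1-\ell))$.

This proves the claim. It remains to verify (14).

*Case 1.* Take $S=2$ and $\beta=1/2$, so that $t=1/8$. Here $\ell\in[0.9,1)$. Thus $w\ge0.2$ and $\hat w\le1+8(\ell-0.9)\le1.8$, which gives the first two conditions. For the third,
$$\hat wg(-\tfrac12)+\log3\le1.3+1.6(\ell-0.9)\le1.4+9(\ell-0.9)\le g(-\ell).$$
The last step uses the tangent to $g(-\ell)$ at $\ell=0.9$.

*Case 2.* Here $\delta\le1/6$ and $\ell\in[1-\delta^2,1)$. Take $S=2/\delta-2$ and $\beta=1-4\delta$, so that $r=1-\delta$ and $t\ge25/108$. Then $|w-1|\le\delta^2/t\le\delta$, which gives the first two conditions. Next,
$$g(-\beta)+\log(1+S)\le-1+2\log\tfrac1\delta+3.5\delta-\log2,\qquad(\hat w-1)g(-\beta)\le\delta\log\tfrac1{4\delta}\le\tfrac1{4e}.$$
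We have $3.5/6+1/(4e)<\log2$ and $g(-\ell)\ge-1+2\log(1/\delta)$, so the third condition holds.

Theorem 3 now follows from (9) and Theorem 2. ∎

*Proof of Corollary 1.* (a) The covariance in (3) is at most $u_j(1-u_j)/10$. For $n_c=2$, $\Lambda(u)=-u\log u\ge u(1-u)$. For $n_c=1$, $\Lambda(1/2)=2z\phi(z)>0.42$ with $z=\Phi^{-1}(3/4)$, so concavity gives $\Lambda(u)\ge0.84\,u(1-u)$. In both cases $\chi<1/8$.

(b) For fixed $n_c$, $\chi\to0$ as $\bar P\to\infty$, so $P^*<\infty$. As $\bar P\to0$, Theorem 5 gives $C_{\rm sep}\sim\gamma(\eta_1)/2$, whereas $C_0\sim\mathbb E\gamma/2$. Hence $P^*>0$.

We have $\ell=1-\sigma_N^2/(\bar PH^2)+O(\bar P^{-2})$. The central limit theorem and uniform integrability give $\sqrt k\,\Lambda(u)\to\phi(\Phi^{-1}(u))$. Hence $\chi=(1+o(1))K\sqrt{n_c}/\bar P$ as $n_c$ and $\bar P$ both tend to infinity. Fix $\theta\in(0,1)$ and let $n_c$ be large. At $\bar P=(1-\theta)K\sqrt{n_c}$ we have $\chi>1>\bar\ell$, and Theorem 2 applies. For all $\bar P\ge(1+\theta)K\sqrt{n_c}$ we have $\chi\le t$ in case 2 of Theorem 3.

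(c) The left inequality is (5). The right one is trivial for $\delta\ge1/100$, so let $\delta<1/100$. Use the allocation $p=\ell/\bar\ell$, which is at most $1/\bar\ell$. Concavity of the logarithm and Taylor's theorem give
$$n_c(C_{\rm WF}-C_0)\ge k\,\mathbb E[\ell\log p]=k\bar\ell\,\mathbb E[p\log p]\ge\tfrac k2\operatorname{Var}\ell .$$

In (2), we have $\mathbb E\mathcal E(X)\,\mathbb Ep\le1$ and $\mathsf h(X)-\mathsf h(G)\le k\log\mathbb E\mathcal E(X)$. It follows that $J(w)\le k\,\mathbb E[w\log w]\le k\operatorname{Var}w$ for $w\ge0$.

The function $j(z)=J(1+z(\ell-\bar\ell))$ is therefore convex, with $0\le j(z)\le kz^2\operatorname{Var}\ell$ on $[0,2]$. In particular, it is nondecreasing there. In case 2 of Theorem 3, $1/t\le1+12\delta$. So
$$j(1/t)-\bar\ell\,j(1/\bar\ell)\le12\delta\,j(2)+\delta^2j(1)\le50\,\delta k\operatorname{Var}\ell .$$
Combining the last two displays with Theorem 3 proves (c). ∎

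## Appendix E
### Upper bound at every SNR: proof of Theorem 4

Let $p^*=(1/\mu-1/\gamma)^+$ be the water filling allocation, with $\mu>0$ chosen so that $\mathbb Ep^*=1$. It maximizes the strictly concave function $F_h(p)=\log(1+\gamma(h)p)-\mu p$ over $p\ge0$. By (9),
$$nC_{\rm WF}-\mathsf I=k\sum_b\mathbb E\big[F_{H_b}(p^*(H_b))-F_{H_b}(p_b(\mathbf H))\big]+k\mu\Big(B-\sum_b\mathbb Ep_b\Big)+\mathbb ED(\mathbf s(\mathbf H)). \tag{15}$$
All three terms are nonnegative.

Suppose that $C_{\rm sep}=C_{\rm WF}$. Then all three terms are $o(B)$ along a sequence of codes. For each $\theta>0$, the difference $F_h(p^*)-F_h(p)$ is at least a positive multiple of $|p-p^*|$ when $|p-p^*|\ge\theta$. Hence
$$\sum_b\mathbb E|p_b(\mathbf H)-p^*(H_b)|=o(B).$$

Apply Lemma 1(a) with $s'_b=\gamma(\eta_1)p^*(\eta_1)\mathbf 1_{\{H_b=\eta_1\}}$, and then Lemma 1(b). This gives $D(S)=o(B)$ for a fixed $S>0$.

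Take $w=w_\chi$, so that $w\ge0$ and $J(w)=0$ by Theorem 2. For fixed $\beta<1$, the integrand in Lemma 2 is Lipschitz in $p_b$. Dividing by $B$ and passing to the limit, we get
$$\mathbb E\big[w\log(1+\beta(p^*-1))+(1-w)\log(1+\kappa\beta(p^*-1))\big]\le0\qquad\text{for all }\beta\in(0,1).$$
The left side vanishes at $\beta=0$, and its derivative there is $r^2\operatorname{Cov}(w,p^*)$. This is positive, since $w$ and $p^*$ are both nondecreasing and nonconstant. We have reached a contradiction. ∎

## Appendix F
### Low SNR: proof of Theorem 5

Write $q=q_1$ and $c=k/(4(k+1))$. We must show that $n_c(C_{\rm WF}-C_{\rm sep})\sim qcs^4$. Implied constants below do not depend on $B$ or on the code. For small $s$, we have $p^*=\mathbf 1_{\{H=\eta_1\}}/q$ and $\mu=qs/(1+s)$.

*Achievability.* Let $X$ be uniform on the sphere $\mathcal E(x)=1$. Let $f_\rho$ be the density of $\sqrt\rho X+\sqrt{1-\rho}\,G$ relative to the standard Gaussian law. Let $L_j$ be the orthonormal (Laguerre) polynomials of $\Gamma$. Since $L_j(\mathcal E(y))$ is a Hermite polynomial of degree $2j$, Mehler's formula gives
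$$f_\rho(y)=\sum_j\rho^jL_j(1)L_j(\mathcal E(y))$$
in Gaussian $L^2$. Direct computation gives $L_1(1)=0$ and $L_2(1)^2=2c$. Hence, for a radial function $\psi$ of mean zero,
$$f_\rho=1+\rho^2\psi+O(\rho^3)\ \text{ in }L^2,\qquad\|\psi\|^2=2c. \tag{16}$$
The function $f\log f-f+1$ is at most $(f-1)^2$, and is asymptotic to $(f-1)^2/2$ as $f\to1$. So the relative entropy is $(1+o(1))c\rho^4$. As $T(1,p^*)=1$, (4) with $\rho=s/(1+s)$ gives a loss of at most $(1+o(1))qcs^4$ per block.

*Converse.* Since $qc<1$, it suffices to consider codes with $nC_{\rm WF}-\mathsf I\le Bs^4$. Write $\langle\cdot\rangle=B^{-1}\sum_b\mathbb E[\cdot]$.

We use one standard fact. A noncentral chi-square variable with noncentrality $\nu$ is a Poisson$(\nu/2)$ mixture of central ones. Let $\Psi(\nu)$ be the mean of a bounded function of this variable. Differentiating the mixture shows that $|\Psi'|$ and $|\Psi''|$ are at most the sup norm of the function. If the function is the indicator of $(\tau,\infty)$, then $\Psi$ is increasing. In that case $\Psi'$ is also bounded away from zero for $\nu\le2$ and $\tau$ in a compact subset of $(0,\infty)$.

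*Step 1: the controller nearly water fills.* Put $\Delta_b=p_b(\mathbf H)-p^*(H_b)$. In state $\eta_1$, the difference of the $F$ terms in (15) is $g(\mu\Delta_b)$, and $g(z)\ge\min(z^2,|z|)/6$. In the other states it is at least $(\mu-\gamma(\eta_2))\Delta_b$, where $\mu-\gamma(\eta_2)$ is positive and of order $s$. Therefore
$$\langle\min(\Delta^2,|\Delta|)\rangle=O(s^2),\qquad1-\langle p\rangle=O(s^3),\qquad\mathbb ED(\mathbf s(\mathbf H))\le Bs^4. \tag{17}$$

Apply Lemma 1(a) with $s_b'=\frac s2\mathbf 1_{\{H_b=\eta_1\}}$. On average only a fraction $O(s^2)$ of the blocks have $s_b(\mathbf H)<s'_b$, and each contributes $O(s)$. Lemma 1(b) then gives $D(S)=O(Bs^3)$ for an $S$ of order $s$. Take $\mathbf U,\mathbf V$ as in Lemma 2 for this $S$. Then $r$ is of order $s$, and $D_1,D_2=O(Bs^3)$ by (10).

*Step 2: aligning the fading with the codeword.* Choose $z$ with $\mathbb P(\Gamma>z)=q$, and put $\xi_b=\mathbf 1_{\{\mathcal E(U_b)>z\}}$. The chain rule and Pinsker's inequality give
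$$\big\langle(\mathbb P(\xi_b=1|U^{b-1})-q)^2\big\rangle\le D_1/(2B)=O(s^3).$$
Construct $\mathbf H'$ as in Lemma 2, now always assigning the top interval to $\eta_1$. Given $U^{b-1}$, the events $\{H_b'=\eta_1\}$ and $\{\xi_b=1\}$ are nested. So they differ with average probability $O(s^{3/2})$.

Put $\tilde p_b=\min(p_b(\mathbf H'),2/q)$ and $\alpha_b=\tilde p_b-\xi_b/q$. These are bounded functions of $\mathbf U$. By (17), $\langle\alpha^2\rangle=O(s^{3/2})$ and $1-\langle\tilde p\rangle=O(s^2)$. By (8), $\langle\tilde pR\rangle\le1$. Hence
$$q^{-1}\langle\xi(R-1)\rangle+\langle\alpha(R-1)\rangle\le O(s^2). \tag{18}$$

*Step 3: the block energies are nearly constant.* Use (12) and (13) with $\zeta_b=s^{3/4}\alpha_b$. For small $s$ we have $|\zeta_b|\le1/2$, and so $\log(1+\kappa\zeta_b)\ge\zeta_b-r^2|\zeta_b|-\zeta_b^2$. This gives
$$r\langle\zeta(R-1)\rangle\ge-\frac{D_2}{kB}-\langle\zeta^2\rangle-r^2\big\langle|\zeta|(1+2\mathcal E(U))\big\rangle .$$
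From $\mathcal E(U_b)\le2rR_b+2\mathcal E(Z_b)$ and the Cauchy–Schwarz inequality, $\langle|\alpha|(1+2\mathcal E(U))\rangle=O(s^{3/4})$. The right side above is thus at least $-O(s^3)$, and $\langle\alpha(R-1)\rangle\ge-O(s^{5/4})$. By (18),
$$\langle\xi(R-1)\rangle\le O(s^{5/4}).$$

On the other hand, $\mathbb P(\xi_b=1|\mathbf X)=\Psi(\nu_0R_b)$, where $\nu_0=n_cr/(1-r)$ and $\Psi$ is the tail probability at $\tau=n_cz/(1-r)$. Define
$$v_b=\mathbb E\min\{(R_b-1)^2,\ |R_b-1|/s\}.$$
Since $\mathbb ER_b=1$, the standard fact gives a constant $c'>0$ such that
$$\mathbb E[\xi_b(R_b-1)]=\mathbb E\big[(R_b-1)(\Psi(\nu_0R_b)-\Psi(\nu_0))\big]\ge c'sv_b .$$
Therefore $\langle v\rangle=O(s^{1/4})$.

*Step 4: the resulting loss.* Fix $\theta\in(0,1)$, on which constants may now depend. Choose a bounded radial function $f$ with Gaussian mean zero and $\|f-\psi\|^2\le2\theta c$. Put $s'=(1-\theta)s$ and $\rho=s'/(1+s')$. Let $d_b$ be the relative entropy of $W_b=\sqrt\rho X_b+\sqrt{1-\rho}\,Z_b$ with respect to the standard Gaussian.

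We have $\mathbb Ef(W_b)=\mathbb E\Psi_f(n_cs'R_b)$, where $\Psi_f$ has two bounded derivatives. Expand around $R_b=1$, and use $\mathbb ER_b=1$ and (16):
$$\mathbb Ef(W_b)=\rho^2\,\mathbb E[f(G)\psi(G)]+O(s^3+s^2v_b).$$
The Donsker–Varadhan inequality with test function $\rho^2f$ now gives
$$d_b\ge\rho^4\big(c-\tfrac12\|f-\psi\|^2\big)-O(s^5+s^4v_b)\ge(1-\theta)^5cs^4-O(s^5+s^4v_b).$$

Relative entropy with respect to a product law is at least the sum over the marginals. Each marginal term is nondecreasing in the SNR. Hence
$$\mathbb ED(\mathbf s(\mathbf H))\ge\sum_b\mathbb P(s_b(\mathbf H)\ge s')\,d_b .$$
By (17), the average of these probabilities is at least $q-O(s^2)$. With (15) and Step 3,
$$nC_{\rm WF}-\mathsf I\ge B\big((1-\theta)^5qcs^4-O(s^{17/4})\big).$$
Apply (9), let $s\to0$, and then let $\theta\to0$. ∎
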